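# Polylogarithmically many Newton steps for vector obstacle problems with a fixed number of components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex problems in which each of the $n$ nodes of a weighted graph carries a vector in $\mathbb R^d$, subject to its own convex constraint and convex cost. The coupling part of the objective has curvature within a factor $\kappa$ of the graph Laplacian plus a nonnegative diagonal. We assume bounded variables, Lipschitz data and a known Slater point. For every fixed $d$ we prove that $O(\kappa\ell^{3d+3})$ Newton steps produce a feasible $\varepsilon$-solution, where $\ell$ is logarithmic in $n$, $\kappa$, $1/\varepsilon$ and the data bounds. Each step is a nonlinear rescaling step whose matrix is the scalar Laplacian plus a diagonal. For fixed $d$ and $\kappa$ this gives nearly linear expected work and polylogarithmic expected depth, apart from function and gradient evaluations. The result covers three-dimensional elastic contact with a rigid obstacle and Tresca friction.

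**Key words.** Nonlinear rescaling, Newton's method, complexity, vector obstacle problem, contact problem, graph Laplacian.

## 1. Introduction

Griva and Polyak [9] proved that the primal-dual nonlinear rescaling (NR) method with a dynamically updated scaling parameter converges globally and, under the standard second order conditions, with order 1.5. Their theory does not bound the number of Newton steps taken before the fast phase begins. Experiments with the method's predecessor [14] showed that on most test problems the total number of steps hardly depends on the problem size. This raises the question of which large constrained problems can provably be solved with very few Newton systems.

Obstacle and contact problems are a natural test. The theory of self-concordant barriers [11] gives a bound proportional to $\sqrt n$ for $n$ constraints of bounded size. The iteration counts of primal-dual active set methods grow under mesh refinement [12].

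Better bounds are known when each node carries a *scalar*. Vladu [17] obtained $\tilde O(n^{1/3})$ interior point iterations for quadratic programs with a symmetric M-matrix and nonnegativity constraints. Chen, Peng and Wang [2] solved the Laplacian case with lower bounds in nearly linear time by combinatorial preconditioning. Multilevel methods for scalar bounds have rate estimates that are polylogarithmic in the mesh size on planar domains (see [7], [16]).

In many applications a node carries a *vector*, such as a displacement, a list of phase fractions or a small matrix, and its constraint couples the components. The comparison principle is then lost, and the solution is not uniformly stable in the maximum norm (see Remark 1). The multigrid method of Gräser and Sander [8] converges globally on such block-separable problems, but has no comparable complexity bound. For contact problems, the domain decomposition methods in [5] have mesh independent iteration bounds at a fixed relative tolerance on suitably regular decompositions. To our knowledge, for $d\ge2$ no bound polylogarithmic in both the size and the accuracy was known on general weighted graphs, even with one half-plane constraint per node.

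Our main contribution is such a bound for every fixed $d$, for objectives whose curvature is within a fixed factor of a Laplacian plus a nonnegative diagonal (Theorem 3). We assume bounded variables, Lipschitz data and a known Slater point. The node costs and constraints need not be smooth, and only their values are used. Neither strict complementarity nor independence of the active gradients is required. As consequences we obtain a nearly linear work bound and a complexity bound for frictional contact (Corollaries 1 and 2).

The proof rests on a reduction from $d$ components to $d-1$. We write a correction as a scalar amplitude times a direction, with all directions taken from one affine hyperplane. The best directions appear to depend on the unknown amplitudes. We show that a single direction field, computed without any knowledge of the amplitudes, serves all of them. The amplitudes then solve a scalar problem, to which we apply an NR method with a dynamic scaling parameter.

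Several ingredients have earlier sources. The exponential transformation is due to Kort and Bertsekas (see [9]). Stability of exponential Hessians in the maximum norm was exploited in [4]. Reaching high accuracy by solving residual problems crudely is the iterative refinement idea of [1], [2]. It was used in [3] to reduce certain vector-valued flow problems to scalar ones. Dyadic truncation of function values goes back to Maz'ya [10], and Lemma 4 is a discrete form of the Caccioppoli inequality for minimizers [6].

Section 2 formulates the problem. Section 3 treats the scalar subproblem, and Section 4 presents the reduction in dimension. In Section 5 we assemble the method and bound its complexity. Section 6 deals with contact problems, and Section 7 lists limitations and open questions.

## 2. The problem and the assumptions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. All Lipschitz constants refer to $\|\cdot\|$, and $t_+=\max\{t,0\}$. An $\varepsilon$-solution is a feasible point whose value is within $\varepsilon$ of the minimum.

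Consider a graph with $n$ nodes, $m$ edges and weights $a_{ij}=a_{ji}\ge0$. For $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^d$ put

$$E(x)=\sum_{i<j}a_{ij}|x_i-x_j|^2,\qquad (Lx)_i=\sum_j a_{ij}(x_i-x_j),$$

and let $X_d=\{x:\|x_i\|\le1,\ i=1,\dots,n\}$. For $d=1$, $L$ is the $n\times n$ Laplacian matrix. By a *Newton system* we mean an $n\times n$ linear system with matrix $L+D$, where $D$ is diagonal with positive diagonal entries.

Our problem is

$$(\mathcal P)\qquad \Phi^*=\min\Big\{\Phi(x)=f(x)+\sum_{i=1}^n g_i(x_i)\ \Big|\ x\in X_d,\ c_i(x_i)\ge0,\ i=1,\dots,n\Big\}.$$

Any known bound on the solution can be scaled to 1. Several concave constraints at one node can be replaced by their minimum. We make three assumptions, and the constants in them are part of the input.

**A.** The function $f$ is differentiable. There are $a_i\ge0$ and $\kappa\ge1$ such that, with $H(v)=E(v)+\sum_i a_i|v_i|^2$,

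$$\tfrac12H(y-x)\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac\kappa2H(y-x),\qquad x,y\in X_d. \tag{2.1}$$

**B.** Each $c_i:\mathbb R^d\to\mathbb R$ is concave and 1-Lipschitz. A point $\hat x\in X_d$ is given with $c_i(\hat x_i)\ge\sigma$ for all $i$, where $0<\sigma\le1$.

**C.** Each $g_i:\mathbb R^d\to\mathbb R$ is convex and $M$-Lipschitz. The same $M>0$ bounds $a_i+\sum_ja_{ij}$ and the $\ell_1$-norm of $\nabla_{x_i}f$ on $X_d$.

Most of the work concerns the model problem

$$(\mathcal M_d)\qquad F^*=\min\Big\{F(x)=\tfrac12E(x)+\sum_{i=1}^n\varphi_i(x_i)\ \Big|\ x\in X_d\Big\}.$$

We say that it has *bound* $M$ if every $\varphi_i:\mathbb R^d\to\mathbb R$ is convex and $M$-Lipschitz and $\sum_ja_{ij}\le M$ for all $i$.

## 3. The scalar subproblem and the nonlinear rescaling method

All Newton systems in this paper come from the problem

$$(\mathcal S)\qquad \min\{f_0(z)=\tfrac12z^TLz+b^Tz\mid z\in[-1,1]^n\}.$$

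Given $\varepsilon>0$, set

$$\rho=\varepsilon/n,\qquad \lambda=\rho+11\|b\|,\qquad k_{\max}=4\lambda/\rho,\qquad Y=\ln(2k_{\max}\lambda/\rho),\qquad \gamma=\frac1{16Y}.$$

Note that $Y\ge\ln 8>1$. Let $f_\rho(z)=f_0(z)+\frac\rho2|z|^2$. We rescale the constraints $1\mp z_i\ge0$ with $\psi(t)=1-e^{-t}$ and give each of them the multiplier $\lambda$. The Lagrangian of the rescaled problem is

$$\mathcal L(z,k)=f_\rho(z)-\frac\lambda k\sum_{i=1}^n\big(\psi(k(1-z_i))+\psi(k(1+z_i))\big).$$

Put $\lambda_i^\pm=\lambda e^{-k(1\mp z_i)}$ and $\mu_i=\lambda_i^++\lambda_i^-$. The gradient and the Hessian of $\mathcal L$ in $z$ are

$$G(z,k)=Lz+\rho z+b+\lambda^+-\lambda^-,\qquad L+D,\quad D=\operatorname{diag}(\rho+k\mu_i).$$

We start from $z=0$, $k=1$ and repeat the following operations while $k<k_{\max}$.

1. Solve the Newton system approximately, that is, find $\Delta z$ with
$$\|(L+D)\Delta z+G(z,k)\|\le\frac{\rho}{100k}. \tag{3.1}$$
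2. Update the point and the scaling parameter:
$$z:=z+\Delta z,\qquad k:=(1+\gamma)k. \tag{3.2}$$

In contrast to [9], the multipliers inside $\mathcal L$ stay fixed. The estimates $\lambda^\pm$ will certify the accuracy. We call a pair $(z,k)$ with $k\ge1$ *centered* if

$$|G_i(z,k)|\le\tfrac18\big(\mu_i(z,k)+\rho/k\big),\qquad i=1,\dots,n. \tag{3.3}$$

**Lemma 1.** *If $(z,k)$ is centered, then $\|z\|<1$. If also $k\ge k_{\max}$, then $z$ is an $\varepsilon$-solution of $(\mathcal S)$.*

*Proof.* Suppose that $|z_i|=\|z\|\ge1$. By symmetry let $z_i>0$. Then $(Lz)_i\ge0$, $\lambda_i^+\ge\lambda$ and $\lambda_i^-\le e^{-2}\lambda_i^+\le\lambda_i^+/7$. Hence

$$G_i-\tfrac18(\mu_i+\rho/k)\ge\tfrac78\rho+\tfrac57\lambda-\|b\|>0,$$

which contradicts (3.3).

Now write $G_i=\theta_i(\mu_i+\rho/k)$ with $|\theta_i|\le1/8$. Then

$$\nabla_if_\rho(z)=-(1-\theta_i)\lambda_i^++(1+\theta_i)\lambda_i^-+\theta_i\rho/k.$$

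For $y\in[-1,1]^n$, convexity and the inequality $te^{-t}\le1/e$ give

$$f_\rho(z)-f_\rho(y)\le\sum_i\Big(\tfrac98\lambda_i^+(1-z_i)+\tfrac98\lambda_i^-(1+z_i)+\frac\rho{4k}\Big)\le\frac{2n\lambda}{k}\le\frac\varepsilon2 .$$

It remains to note that $0\le f_\rho-f_0\le\varepsilon/2$ on the box. ∎

**Lemma 2.** *The method (3.1)–(3.2) finds an $\varepsilon$-solution of $(\mathcal S)$ in $O(\ln^2(2+n\|b\|/\varepsilon))$ steps.*

*Proof.* The number of steps is $O(Y\ln k_{\max})$, which has the stated order. By Lemma 1 it suffices to show that every pair is centered. This is true initially, because $G=b$, $\mu_i=2\lambda/e$ and $4e<11$.

Let $(z,k)$ be centered with $k<k_{\max}$, and let $z'=z+\Delta z$. By (3.1) and (3.3),

$$|((L+D)\Delta z)_i|\le0.135\,D_{ii}/k .$$

At an index where $|\Delta z_i|$ is largest, the left side is at least $D_{ii}|\Delta z_i|$. Thus $k\|\Delta z\|\le0.135$.

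The linearization error of each exponential is therefore at most $e^{0.135}(e^{0.135}-1.135)<1/50$ times its value at $z'$. Together with (3.1) this gives

$$|G_i(z',k)|\le\tfrac1{50}\big(\mu_i(z',k)+\rho/k\big). \tag{3.4}$$

In particular $\|z'\|<1$ by Lemma 1.

Now let $k'=(1+\gamma)k$. Each $\lambda_i^\pm(z',k)$ has the form $\lambda e^{-y}$ with $y>0$, and it becomes $\lambda e^{-(1+\gamma)y}$. Its contribution to the right side of (3.4), plus the size of its change, is at most $(1/50+\gamma y)\lambda e^{-y}$.

- If $y\le Y$, this is at most $0.0825\,e^{1/16}\lambda e^{-(1+\gamma)y}\le\frac18\lambda e^{-(1+\gamma)y}$.
- If $y>Y$, it is at most $0.0825\,\lambda e^{-Y}\le0.0825\,\rho/(2k)$, since $e^{-y}$ and $ye^{-y}$ decrease for $y\ge1$.

Adding the two contributions, we obtain

$$|G_i(z',k')|\le\tfrac18\mu_i(z',k')+0.1025\,\rho/k\le\tfrac18\big(\mu_i(z',k')+\rho/k'\big).\qquad∎$$

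*Remark 1.* The proof depends on stability in the maximum norm, which already fails for two nodes and $d=2$. Minimize $\frac12|x_1|^2+\frac12\sin^{-2}\theta\,|x_1-x_2|^2$, with $x_1$ on the horizontal axis and $x_2$ on a line at a small angle $\theta$ to it. If that line passes through the origin, then $x_1^*=0$. If it is shifted by the distance $\sin\theta$ so as to pass through $(1,0)$, then $x_1^*=(1/2,0)$. The vector case needs a different argument.

## 4. Reduction in the number of components

Consider $(\mathcal M_d)$ with bound $M$, where $d\ge1$, and let $0<\varepsilon<nM$. Put

$$\tilde\varphi_i(v)=\varphi_i(v)+M(\|v\|-1)_+,\qquad \tilde F(x)=\tfrac12E(x)+\sum_i\tilde\varphi_i(x_i).$$

Let $\operatorname{clip}$ project every coordinate onto $[-1,1]$. Clipping does not increase $E$, and it moves $x_i$ by $(\|x_i\|-1)_+$ in the maximum norm. Hence

$$F(\operatorname{clip}x)\le\tilde F(x)\ \text{ for all }x,\qquad \tilde F=F\ \text{ on }X_d. \tag{4.1}$$

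At the current point $x\in X_d$ we define the residual functions

$$r_i(v)=\tilde\varphi_i(x_i+v)-\tilde\varphi_i(x_i)+\langle(Lx)_i,v\rangle,\qquad v\in\mathbb R^d .$$

They are convex and $4dM$-Lipschitz, and $r_i(0)=0$. For any correction $y=(y_1,\dots,y_n)$,

$$\tilde F(x+y)-F(x)=\tfrac12E(y)+\sum_ir_i(y_i). \tag{4.2}$$

A *window* is a pair $w=(t,u)$, where $t$ is an integer power of 2 and $u$ is one of the $2d$ signed coordinate vectors. Its *slice* is the $(d-1)$-dimensional cube

$$\Pi_w=\{v\in\mathbb R^d:\langle u,v\rangle=t,\ \|v\|\le5t\}.$$

Let $J=\lceil\log_2(256\,dnM/\varepsilon)\rceil$, and let $W$ be the set of windows with $2^{-J}\le t\le1$. We set

$$N=|W|=2d(J+1),\qquad \eta=10^{-10}d^{-4},\qquad \varepsilon'=\frac{\varepsilon}{64N}.$$

One *reduction step* from $x$ has three parts.

1. *Directions.* For each $w\in W$ find an $\varepsilon'$-solution $q^w$ of
$$\min\Big\{\eta E(q)+\sum_ir_i(q_i)\ \Big|\ q_i\in\Pi_w,\ i=1,\dots,n\Big\}. \tag{4.3}$$
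2. *Amplitudes.* For each $w=(t,u)\in W$ compute
$$b_i^w=r_i(q_i^w)+\frac\eta2\sum_ja_{ij}|q_i^w-q_j^w|^2,$$
and find an $\varepsilon'$-solution $\alpha^w$ of
$$\min\Big\{m_w(\alpha)=\sum_ib_i^w\alpha_i+25\eta dt^2E(\alpha)\ \Big|\ \alpha\in[0,1]^n\Big\}. \tag{4.4}$$
3. *Update.* Set
$$x_i^+=\operatorname{clip}\Big(x_i+\frac\eta N\sum_{w\in W}\alpha_i^wq_i^w\Big). \tag{4.5}$$

Up to scaling, (4.3) is a problem $(\mathcal M_{d-1})$ and (4.4) is a problem $(\mathcal S)$, both on the original graph.

The analysis uses two lemmas. The first splits an arbitrary vector into multiples of points on the slices.

**Lemma 3.** *For every window $w=(t,u)$ there are maps $\beta_w:\mathbb R^d\to[0,1]$, $\vartheta_w:\mathbb R^d\to(0,1]$ and $P_w:\mathbb R^d\to\Pi_w$ with the following properties, where sums run over all windows.*

1) *If $\beta_w(v)>0$, then $t<\|v\|<5t$ and $P_w(v)=\vartheta_w(v)v$.*

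2) *$\sum_w\beta_w(v)^2\vartheta_w(v)=1/4$ for $v\ne0$, and $\sum_w\beta_w(v)^2\le5/4$ for all $v$.*

3) *$|P_w(v)-P_w(v')|^2\le36d\,|v-v'|^2$.*

4) *$\sum_{w=(t,u)}t^2(\beta_w(v)-\beta_w(v'))^2\le1.3\cdot10^5d^3|v-v'|^2$.*

*Proof.* Define

$$\chi_w(v)=\min\big\{1,\ (\langle u,v\rangle/t-1)_+,\ (5-\|v\|/t)_+\big\},\qquad \vartheta_w(v)=\frac{t}{\max\{t,\langle u,v\rangle\}} .$$

Both functions take values in $[0,1]$ and are $(1/t)$-Lipschitz. If $\chi_w(v)>0$, then $t<\langle u,v\rangle\le\|v\|<5t$. So at most $3d$ windows have $\chi_w(v)>0$, and each of them has $\vartheta_w(v)>1/5$.

Let $S(v)=\sum_w\chi_w(v)^2\vartheta_w(v)$. For $v\ne0$ some window satisfies $2t\le\langle u,v\rangle=\|v\|<4t$, so $S(v)\ge1/4$. Put

$$\beta_w(v)=\frac{\chi_w(v)}{2\sqrt{S(v)}}\quad(v\ne0),\qquad\beta_w(0)=0 .$$

This gives 2).

Let the component of $P_w(v)$ along $u$ be $t$. Let each other coordinate be $\vartheta_w(v)$ times the projection of the corresponding coordinate of $v$ onto $[-5t,5t]$. Then 1) holds. Every coordinate of $P_w$ is 6-Lipschitz, which gives 3).

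To prove 4) we show that

$$|\beta_w(v)-\beta_w(v')|\le145d\,\|v-v'\|/t. \tag{4.6}$$

If $\chi_w$ vanishes at one of the two points, this follows from $0\le\beta_w\le\chi_w$. Otherwise both points have norm greater than $t$. Then each of the at most $6d$ windows contributing to $S(v)$ or $S(v')$ has scale at least $t/4$, so its term in $S$ is $(12/t)$-Lipschitz. Hence $|S(v)-S(v')|\le72d\|v-v'\|/t$. On $[1/4,\infty)$ the function $1/(2\sqrt S)$ is at most 1 and is 2-Lipschitz, and (4.6) follows.

At most $6d$ terms in 4) are nonzero, and $6\cdot145^2<1.3\cdot10^5$. ∎

For a function $y$ on the nodes and an edge $\{i,j\}$ with $i<j$, we write $[y]=y_i-y_j$ and $\bar y=(y_i+y_j)/2$. For scalar $\alpha$ we have the product rule $[\alpha y]=\bar\alpha[y]+[\alpha]\bar y$.

The next lemma explains why the directions can be computed before the amplitudes. Although $q^w$ solves an unweighted problem, it competes with every other direction field under every weighting.

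**Lemma 4.** *Let $w=(t,u)\in W$. For any $\beta\in[0,1]^n$ and any $p_1,\dots,p_n\in\Pi_w$, the weights $\alpha_i=\beta_i^2$ satisfy*

$$m_w(\alpha)\le\sum_i\alpha_ir_i(p_i)+\eta\sum_{i<j}a_{ij}\big(2\bar\alpha\,|[p]|^2+900dt^2[\beta]^2\big)+\varepsilon'. \tag{4.7}$$

*Proof.* Let $q=q^w$, $\xi=p-q$ and $q_i'=q_i+\alpha_i\xi_i$. The point $q'$ is feasible for (4.3), so the choice of $q$ and the convexity of $r_i$ give

$$\sum_i\alpha_ir_i(q_i)\le\sum_i\alpha_ir_i(p_i)+\eta\big(E(q')-E(q)\big)+\varepsilon'. \tag{4.8}$$

On every edge,

$$|\bar\xi|^2\le100dt^2,\qquad [\alpha]^2=(\beta_i+\beta_j)^2[\beta]^2\le4\bar\alpha[\beta]^2. \tag{4.9}$$

If $\bar\alpha>0$, the product rule yields

$$[q']=(1-\bar\alpha)[q]+\bar\alpha\Big([p]+\frac{[\alpha]}{\bar\alpha}\bar\xi\Big).$$

By convexity of $|\cdot|^2$ and (4.9),

$$|[q']|^2-|[q]|^2\le-\bar\alpha|[q]|^2+2\bar\alpha|[p]|^2+800dt^2[\beta]^2 .$$

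This also holds when $\bar\alpha=0$, since then $[q']=[q]$. We substitute it into (4.8) and use the identity

$$\sum_{i<j}a_{ij}\bar\alpha|[q]|^2=\tfrac12\sum_i\alpha_i\sum_ja_{ij}|q_i-q_j|^2.$$

The result is

$$\sum_ib_i^w\alpha_i\le\sum_i\alpha_ir_i(p_i)+\eta\sum_{i<j}a_{ij}\big(2\bar\alpha|[p]|^2+800dt^2[\beta]^2\big)+\varepsilon'.$$

Finally, (4.9) gives $E(\alpha)\le4E(\beta)$, and (4.7) follows. ∎

We can now estimate the progress of one step.

**Theorem 1.** *Let $(\mathcal M_d)$ have bound $M$, and let $0<\varepsilon<nM$. For every $x\in X_d$ the reduction step (4.3)–(4.5) gives $x^+\in X_d$ with*

$$F(x^+)-F^*-\frac\varepsilon2\le\Big(1-\frac\eta{8N}\Big)\Big(F(x)-F^*-\frac\varepsilon2\Big). \tag{4.10}$$

*Proof.* First we bound the change of the objective by the scalar models. Fix $w\in W$, write $\alpha=\alpha^w$ and $q=q^w$, and let $y_i=\eta\alpha_iq_i$. Since $r_i$ is convex and $r_i(0)=0$, we have $r_i(y_i)\le\eta\alpha_ir_i(q_i)$. The product rule and the bounds $\bar\alpha\le1$, $|\bar q|^2\le25dt^2$ give

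$$\tfrac12|[y]|^2\le\eta^2\big(\bar\alpha|[q]|^2+25dt^2[\alpha]^2\big).$$

By (4.2), therefore, $\tilde F(x+y)-F(x)\le\eta\,m_w(\alpha^w)$. Averaging over $w$ and using the convexity of $\tilde F$ and (4.1), we get

$$F(x^+)-F(x)\le\frac\eta N\sum_{w\in W}m_w(\alpha^w). \tag{4.11}$$

Next we bound the sum on the right. Let $x^*$ solve $(\mathcal M_d)$, and put $h=x^*-x$ and $\delta=F(x)-F^*$. For $0<s<1$,

$$F^*\le F(x^*-sh)\le F^*+s\delta-\tfrac12s(1-s)E(h).$$

We divide by $s$ and let $s\to0$, and we also apply (4.2) with $y=h$. This gives

$$E(h)\le2\delta,\qquad\sum_ir_i(h_i)\le-\delta. \tag{4.12}$$

For each $w\in W$ apply Lemma 4 with $\beta_i=\beta_w(h_i)$ and $p_i=P_w(h_i)$. Whenever $\beta_i>0$, part 1) of Lemma 3 and convexity give $r_i(p_i)\le\vartheta_w(h_i)r_i(h_i)$. We sum (4.7) over $w$, use parts 2)–4) of Lemma 3, and recall that $\alpha^w$ minimizes $m_w$ up to $\varepsilon'$:

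$$\sum_{w\in W}m_w(\alpha^w)\le\sum_i\omega_ir_i(h_i)+\eta\big(90d+900\cdot1.3\cdot10^5d^4\big)E(h)+2N\varepsilon', \tag{4.13}$$

where $\omega_i=\sum_{w\in W}\beta_w(h_i)^2\vartheta_w(h_i)\in[0,1/4]$.

We have $\|h_i\|\le2$. If $\|h_i\|\ge5\cdot2^{-J}$, then every window with $\beta_w(h_i)>0$ belongs to $W$, so $\omega_i=1/4$. Otherwise $|r_i(h_i)|\le20dM2^{-J}$. By (4.12) and the choice of $J$,

$$\sum_i\omega_ir_i(h_i)\le-\frac\delta4+5dnM2^{-J}\le-\frac\delta4+\frac\varepsilon{32}.$$

The middle term on the right of (4.13) is at most $\delta/8$, by (4.12) and the choice of $\eta$. The last term equals $\varepsilon/32$. Therefore

$$\sum_{w\in W}m_w(\alpha^w)\le-\frac18\Big(\delta-\frac\varepsilon2\Big),$$

and (4.10) follows from (4.11). ∎

*Remark 2.* At every node with positive weight, the comparison point $p_i$ lies on the segment from $0$ to $h_i$. Directions are never rounded. This is why the geometry of the node functions, including nearly parallel constraints at neighboring nodes, does not affect the rate.

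## 5. The complete method and its complexity

Figure 1 describes the recursive method for the model problem.

> **Solve**$(d,\varphi,M,\varepsilon)$
>
> Step 1: Set $x:=0$. If $d=0$ or $\varepsilon\ge nM$, return $x$.
>
> Step 2: Form $W$, $N$, $\eta$, $\varepsilon'$. Repeat Steps 3–5 $\lceil(8N/\eta)\ln(2nM/\varepsilon)\rceil$ times, then return $x$.
>
> Step 3: For each $w\in W$ solve (4.3) by calling **Solve** in dimension $d-1$.
>
> Step 4: For each $w\in W$ solve (4.4) by the NR method (3.1)–(3.2).
>
> Step 5: Update $x$ by (4.5).

**Fig. 1.** The recursive method.

By an *evaluation round* we mean one evaluation of each node function.

**Theorem 2.** *Let $(\mathcal M_d)$ have bound $M$, with $d\ge1$. The method in Figure 1 returns an $\varepsilon$-solution after at most*

$$(2d)^{O(d)}\ln^{3d+2}(3+nM/\varepsilon)$$

*Newton systems and evaluation rounds.*

*Proof.* We first describe the scaling of the subproblems. Put $K=nM/\varepsilon$ and assume $K>1$.

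In (4.3) substitute $q_i=tu+5tz_i$, where $z_i\in[-1,1]^{d-1}$ occupies the coordinates orthogonal to $u$, and divide the objective by $50\eta t^2$. We obtain a problem $(\mathcal M_{d-1})$ with the same weights $a_{ij}$. Its bound is $2dM/(5\eta t)\ge M$ and its required accuracy is $\varepsilon'/(50\eta t^2)$. The corresponding ratio is

$$K'=20dnMt/\varepsilon'\le1280\,dNK. \tag{5.1}$$

In (4.4) substitute $\alpha_i=(1+z_i)/2$ and divide by $25\eta dt^2/2$. We obtain a problem $(\mathcal S)$. Since $|b_i^w|\le21dM$, Lemma 2 solves it with $O(\ln^2(dNK))$ Newton systems.

Correctness follows by induction on $d$. In dimension 0 the feasible set is a single point. In positive dimension $F(0)-F^*\le nM$. This justifies Step 1, and by Theorem 1 the prescribed number of repetitions reduces the gap to at most $\varepsilon$.

For the count, let $d$ and $K$ refer to the top call, and put $\Lambda=1+\ln(dK)$. We claim that every ratio in the recursion has logarithm at most $Cd\Lambda$, for a large absolute constant $C$. As long as this holds, $N=O(Cd^2\Lambda)$. By (5.1), one level then increases the logarithm by at most $\ln C+O(\Lambda)$, which is at most $(C-1)\Lambda$ when $C$ is large. The initial value is at most $\Lambda$ and there are $d$ levels, so the claim follows.

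Each call thus makes $O(d^7\Lambda^2)$ reduction steps with $O(d^2\Lambda)$ windows each. If $T_j$ denotes the largest number of Newton systems used by a call in dimension $j$, then

$$T_0=0,\qquad T_j\le O(d^9\Lambda^3)\big(T_{j-1}+O(d^2\Lambda^2)\big).$$

Hence $T_d\le(2d)^{O(d)}\Lambda^{3d+2}$. The term $\ln d$ in $\Lambda$ is absorbed by the first factor.

Node functions are evaluated only to form $r_i$ and $b_i^w$. We store $x_i$, $(Lx)_i$ and $\tilde\varphi_i(x_i)$ at each level. An evaluation at any depth then costs one evaluation of the original $\varphi_i$ and $O(d^2)$ operations, so the number of rounds obeys the same bound. ∎

We now return to $(\mathcal P)$ and prove the main result. Let

$$\ell=\ln\Big(3n\kappa\Big(1+\frac M{\sigma\varepsilon}\Big)\Big).$$

**Theorem 3.** *Under assumptions **A**–**C**, a deterministic method finds a feasible point $x$ of $(\mathcal P)$ with $\Phi(x)\le\Phi^*+\varepsilon$ using at most*

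$$(2d)^{O(d)}\,\kappa\,\ell^{3d+3}$$

*Newton systems and evaluation rounds of $g_i$ and $c_i$, and $O(\kappa\ell)$ evaluations of $\nabla f$.*

*Proof.* Put

$$\tilde g_i=g_i+\frac{4M}\sigma(-c_i)_+,\qquad\tilde\Phi(x)=f(x)+\sum_i\tilde g_i(x_i).$$

For $x\in X_d$ let $\nu_i=(-c_i(x_i))_+$, and define

$$x_i'=\frac{\sigma x_i+\nu_i\hat x_i}{\sigma+\nu_i}. \tag{5.2}$$

By **B** the point $x'$ is feasible, and $\|x_i'-x_i\|\le2\nu_i/\sigma$. By **C**,

$$\Phi(x')\le\Phi(x)+2M\sum_i\|x'_i-x_i\|\le\tilde\Phi(x).$$

Since $\tilde\Phi=\Phi$ at feasible points, $\min_{X_d}\tilde\Phi=\Phi^*$. It therefore suffices to minimize $\tilde\Phi$ on $X_d$ to accuracy $\varepsilon$ and then apply (5.2).

We use proximal gradient steps in the metric $H$, starting from $\hat x$. Given $x$, let $x^+$ minimize

$$U(y)=f(x)+\langle\nabla f(x),y-x\rangle+\frac\kappa2H(y-x)+\sum_i\tilde g_i(y_i)$$

over $X_d$ to accuracy $\varepsilon/(2\kappa)$. Let $x^*$ solve $(\mathcal P)$. The two inequalities in (2.1) and the convexity of $\tilde g_i$ give

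$$\tilde\Phi(x^+)\le U(x^+)\le U\Big(x+\frac{x^*-x}\kappa\Big)+\frac\varepsilon{2\kappa}\le\Big(1-\frac1\kappa\Big)\tilde\Phi(x)+\frac{\Phi^*}\kappa+\frac\varepsilon{2\kappa}.$$

The initial gap is at most $4nM$, so $O(\kappa\ell)$ steps suffice.

Up to an additive constant, $U/\kappa$ is the objective of $(\mathcal M_d)$ with

$$\varphi_i(v)=\langle\kappa^{-1}\nabla_{x_i}f(x)-(Lx)_i,v\rangle+\frac{a_i}2|v-x_i|^2+\kappa^{-1}\tilde g_i(v).$$

In the middle term we continue the square of each coordinate by its tangent lines outside $[-2,2]$. This changes nothing on $X_d$ and gives a model problem with bound $10dM/\sigma$. Applying Theorem 2 with accuracy $\varepsilon/(2\kappa^2)$ at each step completes the proof. ∎

To pass from Newton systems to arithmetic operations we use a result of Peng and Spielman [13], which builds on [15]. Let $B$ be a positive definite, symmetric, diagonally dominant matrix of order $n$. Suppose it has nonpositive off-diagonal entries, $m'$ nonzero entries and condition number at most $\kappa_B$. Given $r$ and $0<\zeta\le1/2$, their algorithm finds, with probability bounded below by a positive constant, a vector $y$ with $\|y-B^{-1}r\|_B\le\zeta\|B^{-1}r\|_B$, where $\|y\|_B^2=y^TBy$. Its depth is polylogarithmic in $n\kappa_B/\zeta$, and its work is $m'$ times such a factor.

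**Corollary 1.** *Under assumptions **A**–**C**, the method of Theorem 3 can be implemented in real arithmetic with expected work $\kappa(m+n)(2d\ell)^{O(d)}$ and expected depth $\kappa(2d\ell)^{O(d)}$, apart from the evaluations counted in Theorem 3.*

*Proof.* Consider a scalar problem created by a call with parameters $M$, $N$, $K$. Since $25\eta dt^2/2\le1$, we have $\rho\ge\varepsilon'/n$, and so $M/\rho\le64NK$. Also $\lambda/\rho=O(dNK)$.

By Lemma 1, $\mu_i\le2\lambda$. Hence the eigenvalues of $L+D$ lie in $[\rho,\ \rho+2M+2k_{\max}\lambda]$, and $\|G\|\le\lambda$. Thus $\kappa_B$, and a value of $1/\zeta$ sufficient for (3.1), are polynomial in $ndNK$. By the proof of Theorem 2, their logarithms are polynomial in $d\ell$.

We test (3.1) directly and repeat the solve if it fails. All other operations are nodewise computations, sums over edges and sums over windows. ∎

## 6. Application to contact with friction

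Let a linearly elastic body occupy a connected, bounded Lipschitz polyhedron in $\mathbb R^3$, clamped on a part of the boundary with positive area. Its elasticity tensor is symmetric, bounded and uniformly positive definite on symmetric strains. The load is a bounded functional on $H^1$. We use piecewise linear elements on a shape regular tetrahedral mesh that resolves the clamped part, and we denote the smallest element diameter by $h_{\min}$.

Let $x_i\in\mathbb R^3$ be the displacements at the $n$ unclamped nodes, and let $f$ be the elastic energy minus the work of the load. At each potential contact node we impose a nonpenetration condition and add a Tresca friction term:

$$\langle\mathbf n_i,x_i\rangle\le\delta_i,\qquad g_i(x_i)=s_i\,|x_i-\langle\mathbf n_i,x_i\rangle\mathbf n_i| .$$

Here the gaps $\delta_i$ are nonnegative, and the friction bounds $s_i\ge0$ are bounded uniformly over the meshes. The unit normals $\mathbf n_i$ may vary arbitrarily from node to node.

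**Corollary 2.** *For $h_{\min},\varepsilon\le1/2$, an $\varepsilon$-solution of this discrete contact problem can be found with $O(\ln^{12}(1/(h_{\min}\varepsilon)))$ Newton systems and expected work $n\ln^{O(1)}(1/(h_{\min}\varepsilon))$. The constants depend on the mesh only through its shape regularity.*

*Proof.* By Korn's inequality, the elastic energy of a displacement field $v$ is equivalent to $\int|\nabla v|^2$. On a shape regular tetrahedron of diameter $h_T$, this integral is equivalent to $h_T\sum|x_i-x_j|^2$, with the sum taken over its edges. So **A** holds on the mesh graph with $\kappa=O(1)$, where the edges to clamped nodes supply the numbers $a_i$. Moreover $m=O(n)$ and $n=O(h_{\min}^{-3})$.

The zero displacement is feasible, so the solution is bounded in $H^1$. The embedding of $H^1$ into $L^6$ and an inverse inequality bound its nodal values by $O(h_{\min}^{-1/2})$. We scale this bound to 1. Then **C** holds with $M$ polynomial in $1/h_{\min}$.

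In the scaled variables take $c_i(v)=(\delta_i-\langle\mathbf n_i,v\rangle)/\sqrt3$ and $\hat x_i=-\mathbf n_i$ at contact nodes. Elsewhere take $c_i\equiv1$, $g_i\equiv0$ and $\hat x_i=0$. Then **B** holds with $\sigma=1/\sqrt3$. A gradient or an evaluation round costs $O(n)$ operations. It remains to apply Theorem 3 and Corollary 1 with $d=3$. ∎

## 7. Concluding remarks

For fixed $d$ and $\kappa$, and under assumptions **A**–**C**, convex constraints at the nodes cost only a polylogarithmic factor more than a scalar Laplacian system. Besides contact, the class includes Dirichlet energies with simplex constraints for a fixed number of phases, eigenvalue bounds on matrix fields of fixed order, and group norm penalties. The proof uses no order structure in $\mathbb R^d$. It relies on the fact that a correction can be shortened by a different factor at each node, at a controlled cost in energy.

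The result is a complexity theorem. Its constants are very large, and we have not implemented the method. It does not bound the iteration count of the unmodified algorithm of [9], since we use NR only for the amplitudes.

Three questions remain open. The first is whether the exponent of $\ell$ can be made independent of $d$. The second is whether a single loop primal-dual NR method with a separate scaling parameter for each constraint attains a similar bound. The third concerns fourth order energies, such as plate bending, and constraints on the differences $x_i-x_j$, to which the truncation argument of Section 4 does not apply.
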